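# Relative Uncertainty Learning without Orthonormality: Invariant Manifolds and Generic Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient systems of relative uncertainty theory (RUT) preserve pseudo-orthonormality, whatever the two functions $\varphi,\psi$ in the learning criterion. We ask what else they all preserve, and whether anything is gained by starting elsewhere. Let $2\le q<p$ and let the input covariance have distinct positive eigenvalues. We determine the smallest common invariant manifold through every $p\times q$ matrix with distinct positive singular values. Unless the matrix splits along the eigenvectors of the covariance, this manifold has dimension $pq-q(q+1)/2+1$, against at most $2$ for a pseudo-orthonormal matrix. We then take $\varphi$ to be the identity and $\psi$ to be Baire-generic in an admissible class, independently of the dimensions and of the covariance. The resulting gradient system converges to the principal subspace from almost every basis of *every* $q$-dimensional subspace to which no principal eigenvector is orthogonal. This condition on the subspace is necessary, and it does not suffice for orthonormal bases.

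**Keywords:** Relative uncertainty; Principal subspace analysis; Invariant manifolds; Lie brackets; Stiefel manifold.

## 1 Introduction

Some learning rules respect a constraint that was never imposed on them. An example is gradient ascent on Xu's relative uncertainty [16],

$$J_X(W):=\frac{\varphi[\det(W^TAW)]}{\psi[\det(W^TW)]}\ ,\tag{1}$$

where $A$ is the input covariance and $W$ is a $p\times q$ connection matrix. Fiori [3] proved that if $W^TW$ is initially a multiple of the identity, it remains so. He also proposed to replace a scalar coefficient of the gradient by a freely chosen control law, and mentioned the arbitrariness of $\varphi$ and $\psi$ as a possible objection to the theory.

The purpose of this paper is to find out how much this freedom can do. *Which manifolds are invariant under all RUT systems at once, and can a network learn more by giving up orthonormality?*

For a pseudo-orthonormal start, the criterion and the control law only affect the scale of $W$ and the speed along a fixed curve of subspaces. For a start with distinct singular values the situation is very different. Assuming $2\le q<p$ and distinct positive eigenvalues of $A$, we prove the following.

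- If $A$ and $WW^T$ have no common nontrivial invariant subspace, the only restrictions common to all RUT systems are that this property persists and that the traceless part of $W^TW$ is constant. The other matrices with distinct singular values are classified block by block (**Theorem 7**).
- There is a single criterion of the form (1) such that, for every such $A$ and every $W$ without a common invariant subspace as above, fewer than $2p(q+1)$ of the positive rational multiples of $W$ fail to lead to the principal subspace (**Theorem 10**).
- With this criterion, almost every basis of a prescribed subspace leads to the principal subspace, provided only that no principal eigenvector is orthogonal to that subspace (**Corollary 11**).

The criterion comes from a category argument and is not given explicitly.

Section 2 discusses earlier work and recalls some tools. Section 3 formulates the problem on the Stiefel manifold. Section 4 contains two lemmas, from which the classification is derived in Section 5. Section 6 deals with convergence, Section 7 offers some complements, and Section 8 draws the conclusions.

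## 2 Generalities on invariants and domains of attraction

The conservation of the traceless part of $W^TW$ is contained in the proof of [3, Theorem 6]. It is an instance of the link between symmetries and conservation laws of gradient flows [8]. Marcotte, Gribonval and Peyré [10] showed how to prove that a list of conservation laws is complete, by computing the Lie algebra generated by the gradient fields of *all* data sets. We borrow this viewpoint. Here, however, the covariance is fixed, only two vector fields are available, and we need the rank at prescribed points.

The benchmark for domains of attraction is Oja's flow $\dot W=(I_p-WW^T)AW$, for which $Im\,W(t)=e^{tA}Im\,W(0)$. Like subspace iteration, it finds the principal subspace exactly when the initial subspace projects onto it with full rank. We refer to [2, 17], and to [15] for a recent extension to nonsymmetric matrices. General saddle-avoidance theorems [9] concern almost every initial matrix. They say nothing about a prescribed initial subspace, whose bases form a null set.

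The following classical results will be used.

**(T1)** [6, 14] The *orbit* of a point under a family of analytic vector fields is the set reached by following them forward and backward in time. Orbits are connected immersed submanifolds, and their tangent spaces consist of the values of the Lie algebra generated by the family. A curve whose velocity is a combination of fields of this algebra, with continuous coefficients, stays in one orbit.

**(T2)** (Cartan; see [4].) An irreducible Lie subalgebra of $\mathfrak{gl}_q(\mathbb C)$ containing a rank-one matrix is $\mathfrak{sl}_q$, a symplectic algebra $\mathfrak{sp}_q$, or one of these plus the scalars.

**(T3)** (Goursat–Ribet; see [11].) Let a subalgebra of a finite direct sum of simple Lie algebras project onto every summand. Then either it is the whole sum, or its projection to some pair of summands is the graph of an isomorphism.

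**(T4)** (Whitehead; see [5].) Every 1-cocycle of a complex semisimple Lie algebra with values in a finite-dimensional module is a coboundary.

**(T5)** [12, Theorem III.7] An equilibrium of a smooth vector field has a neighborhood $\mathcal N$ and a $C^1$ center-stable manifold that contains every forward trajectory staying in $\mathcal N$. This manifold is tangent to the sum of the generalized eigenspaces whose eigenvalues have nonpositive real part.

## 3 General definitions and problem formulation

Throughout, $2\le q<p$ and connection matrices have rank $q$. After a rotation of the input space,
$$A=diag(\lambda_1,\dots,\lambda_p),\qquad\lambda_1>\dots>\lambda_p>0,$$
so the eigenvectors $f_k$ are the coordinate vectors. A matrix $W$ is a *principal subspace analysis* (PSA) if $Im\,W=span\{f_1,\dots,f_q\}$.

The Stiefel manifold $\{R:R^TR=I_q\}$ is denoted by $\mathbf\Omega_1=\mathbf\Omega_1(p,q)$. Nonzero multiples of its elements are *pseudo-orthonormal*. The coordinate vectors of $\mathbb R^q$ are $e_i$, and $E_i:=e_ie_i^T$.

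When $\varphi'>0$, the gradient system of (1) is, up to a change of time,

$$\dot W=P(W)-aQ(W),\qquad P(W):=AW(W^TAW)^{-1},\quad Q(W):=W(W^TW)^{-1}.\tag{2}$$

The scalar $a$ is determined by $\varphi$ and $\psi$, or is prescribed as a control law [3, Section 7.2].

**Definition 1 (RUT manifold.)** *The RUT manifold $\mathcal O(W_0)$ is the orbit of $W_0$ under $\{P,Q\}$.*

By (T1), every solution of (2) stays in one RUT manifold. Conversely, put $u:=\det(W^TW)$. The two criteria with $\varphi(v)=v$ and $\psi(u)=e^u$ or $e^{2u}$ give $a=u$ and $a=2u$, so their gradients already have the same orbits as $\{P,Q\}$. Hence $\mathcal O(W_0)$ is the smallest set containing $W_0$ that is invariant, in both time directions, under all RUT systems.

Write a singular value decomposition as $W_0=R_0G^{1/2}K^T$, with $R_0\in\mathbf\Omega_1$, $G=diag(g_1,\dots,g_q)$ and $K$ orthogonal.

**Definition 2 (Simple and connected matrices.)** *The graph of $R\in\mathbf\Omega_1$ has the rows and the columns of $R$ as vertices, and joins row $k$ to column $i$ when $R_{ki}\ne0$. We call $R$ connected if its graph is connected. We call $W_0$ simple if the $g_i$ are distinct, and a simple $W_0$ connected if $R_0$ is connected.*

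Equivalently, a simple $W_0$ is connected when $A$ and $W_0W_0^T$ have no common nontrivial invariant subspace.

For $R\in\mathbf\Omega_1$ define
$$M:=R^TAR,\qquad Y(R):=ARM^{-1}-R,\qquad F_i(R):=Y(R)E_i .$$
Since $R^TY=0$, the $F_i$ are vector fields on $\mathbf\Omega_1$.

**Proposition 3** *The manifold $\{W:W^TW-W_0^TW_0\in\mathbb RI_q\}$ is invariant. In the parametrization $W=R(G+sI_q)^{1/2}K^T$, with $R\in\mathbf\Omega_1$ and $s>-\min_ig_i$, system (2) reads*

$$\dot s=2(1-a),\qquad \dot R=\sum_{i=1}^q\frac{F_i(R)}{g_i+s}.\tag{3}$$

**Proof.** Put $D:=(G+sI_q)^{1/2}$. Then $P-aQ=[Y+(1-a)R]D^{-1}K^T$, whereas the derivative of $RDK^T$ is $[\dot RD+\frac12\dot sRD^{-1}]K^T$. □

Let $x_k^T$ be the $k$-th row of $R$. Along $\dot R=Y\Gamma$, with $\Gamma$ diagonal,

$$\dot x_k=\Gamma H_kx_k,\qquad H_k:=\lambda_kM^{-1}-I_q.\tag{4}$$

A matrix $R$ is disconnected exactly when, after permutations, it is block diagonal with blocks of sizes $p_1\times q_1$ and $p_2\times q_2$. Here $p_1,p_2\ge1$, and one block may have no columns. Each such pattern defines a compact submanifold, on which $M$ is block diagonal and to which all $F_i$ are tangent. Connectedness is therefore preserved.

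The *equilibria*, where $Y=0$, are the matrices whose columns span $\{f_k:k\in\mathcal I\}$ for some set $\mathcal I$ of $q$ indices. **Near an equilibrium, the index $j$ always ranges over the complement of $\mathcal I$.** At the equilibrium itself, $x_j=0$, the matrix $M$ has the distinct eigenvalues $\lambda_k$ ($k\in\mathcal I$), and every $H_j$ is invertible.

The function $\ell(R):=\log\det M$ has gradient $2Y$ on $\mathbf\Omega_1$. The next statement is the usual Łojasiewicz argument [1].

**Proposition 4** *Let $\Gamma(t)$ be continuous and diagonal, with diagonal entries between two positive constants. Every solution of $\dot R=Y\Gamma$ converges to an equilibrium. There are also $\varepsilon,C,\rho>0$ with the following property. If $\ell_\star$ is a critical value and $\delta(t):=\ell_\star-\ell(R(t))\in[0,\varepsilon]$ for all $t\ge0$, then*
$$\|R(t)-R(\infty)\|\le C\sqrt{\delta(0)}\,e^{-\rho t}.$$

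**Proof.** Near the equilibria of level $\ell_\star$ we have $|\ell-\ell_\star|\le C_1\sum_j|x_j|^2\le C_2\|Y\|^2$. There are finitely many critical values, so by compactness $|\ell-\ell_\star|\le C_3\|Y\|^2$ whenever $|\ell-\ell_\star|\le\varepsilon$, for a small $\varepsilon$.

Since $\dot\ell=2\,tr(Y\Gamma Y^T)$, it follows that $\dot\delta\le-2\rho\delta$ and, while $\delta>0$, that $\|\dot R\|\le-C\frac{d}{dt}\sqrt\delta$. This gives the estimate. Along an arbitrary solution $\int\|Y\|^2dt<\infty$, so $\ell$ increases to a critical value and the estimate eventually applies. □

## 4 Two lemmas on the equilibria

All the $F_i$ vanish at an equilibrium, which makes their brackets computable nearby. We first show that every connected orbit approaches a suitable equilibrium, and then carry out the computation there.

The graph of a symmetric $q\times q$ matrix joins $i$ to $l$ when its $(i,l)$ entry is nonzero. The matrix is *irreducible* if this graph is connected.

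**Lemma 5** *Let $\mathcal O\subset\mathbf\Omega_1$ be the orbit of a connected matrix under $\{F_1,\dots,F_q\}$. Its closure contains an equilibrium at which $M$ is irreducible.*

**Proof.** The closure $\overline{\mathcal O}$ is compact and invariant under $Y=\sum_iF_i$. Hence the maximizers of $\ell$ on it are equilibria. Choose a maximizer $R_\star$ for which the graph of $M$ has as few components as possible, and suppose it has more than one.

Split $\{1,\dots,q\}$ into one component and the rest, and write $Z^\circ$ for the corresponding upper off-diagonal block of a matrix $Z$. At $R_\star$ write $M=diag(M',M'')$ and $H_j=diag(H_j',H_j'')$. Nonzero entries persist under perturbation, so minimality gives

$$M^\circ=0\quad\text{at every maximizer near }R_\star.\tag{5}$$

*Step 1: a measure of the coupling.* Put $X_j:=x_jx_j^T$ and
$$z(R):=(m,(v_j)_j),\qquad m:=M^\circ,\quad v_j:=H_j'X_j^\circ H_j''.$$
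We claim that $z\ne0$ on $\mathcal O$ near $R_\star$.

Let $R_{\mathcal I}$ be the invertible matrix formed by the rows in $\mathcal I$, and let $\Lambda:=diag(\lambda_k)_{k\in\mathcal I}$. If $z=0$, then both
$$R_{\mathcal I}^TR_{\mathcal I}=I_q-\sum_jX_j\quad\text{and}\quad R_{\mathcal I}^T\Lambda R_{\mathcal I}=M-\sum_j\lambda_jX_j$$
are block diagonal, and so is $R_{\mathcal I}^{-1}\Lambda R_{\mathcal I}$. The rows of $R_{\mathcal I}$ are left eigenvectors of the latter, with simple eigenvalues, so each is supported in one block. The same holds for each $x_j$, because $X_j^\circ=0$. Thus $R$ is disconnected, which proves the claim.

*Step 2: its dynamics.* From $AR=(Y+R)M$ and $R^TY=0$ we obtain, along $\dot R=Y\Gamma$,

$$\dot X_j=\Gamma H_jX_j+X_jH_j\Gamma,\qquad \dot M=MY^TY\Gamma+\Gamma Y^TYM.\tag{6}$$

Put $B:=\sum_jX_jH_j$. The identity $R^TY=0$ reads $R_{\mathcal I}^TY_{\mathcal I}=-B$, whence
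$$Y^TY=\sum_jH_jX_jH_j+B^T\Big(I_q-\sum_jX_j\Big)^{-1}B .$$
Thus (6) is a closed analytic system in the symmetric matrices $M,X_j$, and its right-hand side is block diagonal when they are. By Hadamard's lemma, $\dot z=\mathcal A_\Gamma(R)z$ with $\mathcal A_\Gamma$ continuous near $R_\star$.

Write $v:=\sum_jv_j$. Linearizing (6) at $R_\star$, for $\Gamma=diag(I,0)$ and $\Gamma=diag(0,I)$ respectively, gives the operators
$$\mathcal A'z=(vM'',(H_j'v_j)_j),\qquad \mathcal A''z=(M'v,(v_jH_j'')_j).$$
Since $H_jM=MH_j=\lambda_jI_q-M$,

$$(\mathcal A'\mathcal A''-\mathcal A''\mathcal A')z=(M'v-vM'',\,0).\tag{7}$$

Let $\mathcal K$ be the set of all limits of $z(R_n)/|z(R_n)|$ with $R_n\in\mathcal O$ and $R_n\to R_\star$. Let $\mathcal U\neq\{0\}$ be its span. For constant $\Gamma$, the flow of $Y\Gamma$ fixes $R_\star$ and preserves $\mathcal O$. Hence $e^{t\mathcal A_\Gamma(R_\star)}$ maps elements of $\mathcal K$ to positive multiples of elements of $\mathcal K$. In particular, $\mathcal U$ is invariant under $\mathcal A'$ and $\mathcal A''$.

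*Step 3: $\mathcal U$ lies in the stable subspace of $\mathcal A:=\mathcal A'+\mathcal A''$.* Let $R_n(t)$ solve $\dot R=Y$ with $R_n(0)=R_n$. Since $\ell\le\ell(R_\star)$ on $\mathcal O$, **Proposition 4** shows that $R_n(t)\to R_\star$ as $n\to\infty$, uniformly in $t\ge0$. For large $n$, the equilibrium $R_n(\infty)\in\overline{\mathcal O}$ has the same index set as $R_\star$, so it is a maximizer. By (5), $z$ vanishes there. Consequently $z(R_n(t))=O(e^{-\rho t})$.

Decompose $z=z_++z_-$ according to the eigenvalues of $\mathcal A$ with nonnegative and negative real parts. For small $\eta\in(0,\rho)$, this is a hyperbolic splitting for $\mathcal A+\eta I$. In suitable Euclidean norms, the form $\Psi(z):=|z_+|^2-|z_-|^2$ has positive-definite derivative along $\mathcal A+\eta I$, and hence along all nearby operators.

For large $n$, the function $\Psi(e^{\eta t}z(R_n(t)))$ is therefore nondecreasing, and it tends to zero. Thus $\Psi\le0$ on $\mathcal K$. By Step 2, $\Psi\le0$ also on $e^{t(\mathcal A+\eta I)}\mathcal K$ for every $t$. Letting $t\to\infty$ forces $z_+=0$ on $\mathcal K$.

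*Step 4: the contradiction.* The vectors $(m,0)$ belong to $\ker\mathcal A$, so $\mathcal U$ contains none of them except zero. By (7), $M'v=vM''$ on $\mathcal U$. The spectra of $M'$ and $M''$ are disjoint, hence $v=0$ on $\mathcal U$.

The operator $\mathcal A'+I$ preserves $\mathcal U$ and replaces $v_j$ by $\lambda_j(M')^{-1}v_j$. Therefore $\sum_j\lambda_j^nv_j=0$ on $\mathcal U$ for every $n\ge0$. As the $\lambda_j$ are distinct, all $v_j$ vanish. Then $\mathcal U=\{0\}$, a contradiction. □

**Lemma 6** *Let $R_\star$ be an equilibrium at which $M$ is irreducible. The Lie algebra generated by $F_1,\dots,F_q$ spans the tangent space of $\mathbf\Omega_1$ at every point sufficiently near $R_\star$ at which all $x_j$ are nonzero.*

**Proof.** Near $R_\star$, use the polar decomposition $R_{\mathcal I}=K_\star e^\Theta(I_q-\sum_jX_j)^{1/2}$, where $K_\star:=(R_\star)_{\mathcal I}$ and $\Theta$ is skew-symmetric. Then $(\Theta,(x_j)_j)$ are local coordinates. Consider the fields of the form

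$$\dot x_j=L_j(R)x_j,\qquad \dot\Theta=\sum_jS_j(R)[x_j],\tag{8}$$

where $L_j(R)$ is a matrix and $S_j(R)$ is a quadratic form with skew-symmetric values, both analytic in $R$.

Along $F_i$ we have (4) and $\dot R_{\mathcal I}=-R_{\mathcal I}^{-T}BE_i$. Moreover $\Theta$ is an analytic function of $R_{\mathcal I}$, with differential $skew(K_\star^TdR_{\mathcal I})$ at $R_\star$, where $skew(Z):=(Z-Z^T)/2$. Hence $F_i$ has the form (8), and its coefficients at $R_\star$ are

$$L_j=E_iH_j,\qquad S_j[x]=-skew(xx^TH_jE_i).\tag{9}$$

In the rest of the proof, $H_j$ and $M$ are evaluated at $R_\star$.

The class (8) is closed under brackets. All its fields vanish at $R_\star$, so the terms of a bracket in which a coefficient is differentiated have zero coefficient at $R_\star$. Freezing the coefficients at $R_\star$ is therefore a homomorphism of Lie algebras.

We allow complex linear combinations, which does not change the rank at a real point. Let $\tilde{\mathfrak g}$ be the complex Lie algebra generated by the frozen fields (9). Let $\mathfrak g\subset\bigoplus_j\mathfrak{gl}_q$ be the algebra of their linear parts $(L_j)_j$, and let $\mathfrak r\subset\tilde{\mathfrak g}$ be the ideal where all $L_j$ vanish.

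*Step 1: one row.* The rank-one matrices $E_1H_j,\dots,E_qH_j$ act irreducibly on $\mathbb C^q$. Indeed, since $H_j$ is invertible, a nonzero invariant subspace contains some $e_i$. It then contains every $e_l$ with $(H_j)_{li}\ne0$, and $H_j$ is irreducible because $M$ is.

By (T2), the traceless parts of the $j$-th projection of $\mathfrak g$ form an algebra $\mathfrak s_j$ of type $\mathfrak{sl}_q$ or $\mathfrak{sp}_q$. In both cases $\mathfrak s_j$ is simple, $\mathfrak s_jx=\mathbb C^q$ for $x\ne0$, and the space $\mathcal Q_j$ of quadratic forms in $x_j$ is a nontrivial irreducible module.

*Step 2: independence of the rows.* Let $N_0$ be the traceless part of $M^{-1}$. It is real, symmetric and nonzero. The sum of the generators has traceless part $(\lambda_jN_0)_j$.

Suppose that the traceless parts of $\mathfrak g$ do not fill $\mathfrak s:=\bigoplus_j\mathfrak s_j$. By (T3), some isomorphism $\mathfrak s_j\to\mathfrak s_{j'}$ with $j\ne j'$ sends $\lambda_jN_0$ to $\lambda_{j'}N_0$. The two algebras have the same type, so their Killing forms are the same multiple of the trace form. This gives $\lambda_j^2\,tr N_0^2=\lambda_{j'}^2\,tr N_0^2$, which is impossible.

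Hence $[\mathfrak g,\mathfrak g]=\mathfrak s$ and $\mathfrak g=\mathfrak s\oplus\mathfrak z$, where $\mathfrak z$ consists of tuples of scalar matrices.

*Step 3: the rotations.* The ideal $\mathfrak r$ is an $\mathfrak s$-submodule of $\bigoplus_j\mathcal Q_j\otimes\mathfrak{so}_q$, with trivial action on $\mathfrak{so}_q$. The $\mathcal Q_j$ are irreducible and pairwise nonisomorphic, so $\mathfrak r=\bigoplus_j\mathcal Q_j\otimes V_j$ for some subspaces $V_j\subset\mathfrak{so}_q$.

Suppose that $V_j$ is proper, and choose a skew-symmetric $\Xi\ne0$ with $tr(\Xi V_j)=0$. For an element of $\tilde{\mathfrak g}$, the quadratic form $tr(\Xi S_j[x])$ then depends only on the linear part $L$. Call it $\omega(L)$. The bracket formula for frozen fields says that $\omega:\mathfrak g\to\mathcal Q_j$ is a 1-cocycle.

By (T4), we may subtract a coboundary to obtain a cocycle vanishing on $\mathfrak s$. Its values on the center $\mathfrak z$ are then $\mathfrak s$-invariant, hence zero. Thus $\omega$ is a coboundary: $\omega(L)(x)=x^TZL_jx$ for a symmetric matrix $Z$. On the generators (9) this reads
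$$(x^T\Xi e_i)(e_i^TH_jx)=(x^TZe_i)(e_i^TH_jx)\qquad\text{for all }x\text{ and }i.$$
Therefore $\Xi=Z$ is both skew-symmetric and symmetric, a contradiction. So $V_j=\mathfrak{so}_q$ for every $j$.

*Step 4: return to the original fields.* Choose finitely many fields of the original algebra whose frozen versions span $\tilde{\mathfrak g}$. At a point with all $x_j\ne0$, divide their $x_j$-components by $|x_j|$ and their $\Theta$-components by $\sum_j|x_j|^2$. The resulting vectors are
$$\Big((L_j(R)\xi_j)_j,\ \sum_j\mu_jS_j(R)[\xi_j]\Big),\qquad |\xi_j|=1,\quad\mu_j\ge0,\quad\sum_j\mu_j=1 .$$
With coefficients evaluated at $R_\star$, Steps 1–3 show that these vectors span the whole space for every $(\xi,\mu)$. The set of pairs $(\xi,\mu)$ is compact, so the same holds for $R$ near $R_\star$. □

## 5 Principal result about the RUT manifolds

**Theorem 7** *Let $2\le q<p$, let $A$ have distinct positive eigenvalues, and let $W_0=R_0G^{1/2}K^T$.*

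1. *If $W_0$ is simple and connected, then*
$$\mathcal O(W_0)=\{W\text{ connected}:\ W^TW-W_0^TW_0\in\mathbb RI_q\}.$$
*Its dimension is $pq-q(q+1)/2+1$. The Lie algebra of the $F_i$ has full rank at every connected point of $\mathbf\Omega_1$.*

2. *If $W_0$ is simple, split $R_0$ into $p_b\times q_b$ blocks according to the components of its graph. Then $\mathcal O(W_0)$ consists of the matrices $R(G+sI_q)^{1/2}K^T$ with $s>-\min_ig_i$, where $R$ vanishes outside these blocks and the blocks vary independently as follows:*
   - *a block with $q_b=0$ or $q_b=p_b$ is fixed;*
   - *a block consisting of one column $r$ runs over $e^{\tau A}r/|e^{\tau A}r|$, $\tau\in\mathbb R$;*
   - *a block with $2\le q_b<p_b$ runs over all connected elements of $\mathbf\Omega_1(p_b,q_b)$.*

3. *If $W_0$ is pseudo-orthonormal, then $\dim\mathcal O(W_0)\le2$. Every eigenvector of $A$ in $Im\,W_0$ belongs to $Im\,W$ for all $W\in\mathcal O(W_0)$.*

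**Proof.** By (3), $Q=2\partial_s$ and $P-Q=\sum_i(g_i+s)^{-1}F_i$. Repeated brackets with $\partial_s$ give $\sum_i(g_i+s)^{-n}F_i$ for all $n\ge1$. If the $g_i$ are distinct, a Vandermonde inversion recovers each $F_i$. By (T1), $\mathcal O(W_0)$ is then the product of the $s$-interval and the orbit of $R_0$ under $\{F_i\}$.

Let $R_0$ be connected. By **Lemma 5**, its orbit accumulates at an equilibrium with irreducible $M$. Connected matrices have no zero row, so **Lemma 6** gives full rank at some point of the orbit. By (T1), the orbit is open and the rank is full all along it.

The connected matrices are thus partitioned into open orbits. Their complement is a finite union of compact submanifolds, of codimensions
$$q_1q_2+(p_1-q_1)q_2+(p_2-q_2)q_1\ \ge\ 2 .$$
Since $q<p$, the manifold $\mathbf\Omega_1$ is path-connected, and it remains so when these submanifolds are removed. Hence the connected matrices form a single orbit. This proves the first claim.

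On a block pattern, $F_i$ moves only the block containing column $i$ and depends only on that block. The orbit is therefore a product. A square block has $Y=0$. A single column obeys $\dot r=Ar/(r^TAr)-r$, whose trajectory is the stated curve. The first claim applies to the remaining blocks, and the second claim follows.

Finally, if all $g_i$ coincide, (3) confines $R$ to one trajectory of $Y$. This field commutes with orthogonal right-multiplications. If $f_k\in Im\,R_0$, we may thus assume that $f_k$ is a column of $R_0$. It is then a $1\times1$ block, and stays fixed. □

**Corollary 8** *Under the same hypotheses on $p$, $q$ and $A$, every continuous function of $W$ conserved by all RUT systems depends only on the traceless part of $W^TW$.*

**Proof.** The matrices with a given traceless part $C$ are $R(C+sI_q)^{1/2}$, with $R\in\mathbf\Omega_1$ and $C+sI_q$ positive definite. If $C$ has distinct eigenvalues, one RUT manifold is dense in this set, so the function is constant on it. The general case follows by approximating $C$. □

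## 6 Non-orthonormal dynamics

**Theorem 7** allows the criterion to be changed during learning and time to be reversed. We now draw from it a conclusion about one fixed gradient system, run forward.

### 6.1 A class of criteria

Let $\mathcal H$ be the space of positive smooth functions on $(0,\infty)$, with locally uniform convergence of all derivatives. Through the logarithm it is homeomorphic to a Fréchet space, so it is a Baire space. For $h\in\mathcal H$ put

$$\varphi(v):=v,\qquad \psi_h(u):=u\exp\int_1^u\frac{t-1}{t\,h(t)}\,dt.\tag{10}$$

The function $u/\psi_h(u)$ has its unique maximum at $u=1$, so these criteria satisfy the hypotheses of [3, Theorem 5]. The choice $h\equiv1$ gives $\psi_h(u)=e^{u-1}$.

The gradient is $2J_X(P-aQ)$ with $a=1+(u-1)/h(u)$. Dropping the factor $2J_X$, we obtain (3) with
$$\dot s=\frac{2(1-u)}{h(u)},\qquad u=\prod_i(g_i+s).$$
Thus $u$ tends monotonically to $1$, independently of $R$, and the numbers $g_i+s$ stay between positive constants. So does $J_X$, which justifies the change of time. By **Proposition 4**, every solution converges. We say that an initial state *succeeds* if its limit is a PSA, and *fails* otherwise.

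A state succeeds exactly when $\ell$ exceeds its second largest critical value at some finite time. Success is therefore an open condition in $(h,A,W_0)$.

If $u\ne1$ initially, we may use $u$ as the independent variable:

$$\frac{dR}{du}=h(u)\Phi_u(R),\qquad \Phi_u:=\frac{s'(u)}{2(1-u)}\sum_i\frac{F_i}{g_i+s(u)}.\tag{11}$$

This equation makes sense for $h$ of either sign. The next proof adapts Krener's maximal-rank argument [7].

**Lemma 9** *Let $W_0$ be simple and connected. Let $\mathcal J$ be an open interval whose closure lies strictly between $\det(W_0^TW_0)$ and $1$. There are finitely many $b_n\in C_c^\infty(\mathcal J)$ with the following property. If $T(\theta)$ is the value of $R$ on leaving $\mathcal J$ when $h$ is replaced by $h+\sum_n\theta_nb_n$ in (11), then $T$ is a submersion at some real $\theta$.*

**Proof.** Choose $b_0$ equal to $-h$ on an open subinterval $\mathcal J'$, and set $\theta_0=1$. For each finite family in $C_c^\infty(\mathcal J')$, consider the map from its coefficients to the state on leaving $\mathcal J'$. Choose a family and a coefficient vector giving the largest possible rank. A small neighborhood of this vector is mapped onto a submanifold $\mathcal S$ of that dimension, consisting of connected matrices.

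Let $u\in\mathcal J'$ be crossed after all the supports of the family. If $\Phi_u$ were not tangent to $\mathcal S$ at some $R$, neither would be $\int b(t)\Phi_t(R)\,dt$, for a narrow bump $b$ at $u$. This vector is the derivative of the exit state with respect to the coefficient of $b$, at zero. Adding $b$ would thus raise the rank.

Hence $\Phi_u$ is tangent to $\mathcal S$ for all $u$ in an interval. The functions $1/(g_i+s)$ are linearly independent, so every $F_i$, and every bracket of them, is tangent to $\mathcal S$. By **Theorem 7**, $\mathcal S$ has full dimension. The rest of $\mathcal J$ acts by a diffeomorphism. □

### 6.2 Convergence results

The idea that one generic input can serve all states of an analytic system is familiar from Sontag's universal controls [13]. The use of center-stable manifolds below is as in [9].

**Theorem 10** *There is a residual, hence dense, set $\mathcal H_0\subset\mathcal H$ such that every $h\in\mathcal H_0$ has the following property. For all $2\le q<p$, every covariance $A$ with distinct positive eigenvalues and every simple connected $W_0$, fewer than $2p(q+1)$ of the initial states $cW_0$, with $c$ positive and rational, fail for the criterion (10).*

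**Proof.** Fix $p,q$ and put $k:=p(q+1)$. The factor $K$ plays no role, so the data are $\pi=(\lambda,R_0,g)$. They range over a manifold of dimension
$$p+pq-\tfrac12q(q+1)+q<k .$$

Fix distinct positive rationals $c_1,\dots,c_k$. Consider data $\pi_0$ for which the initial determinants $u_l:=c_l^{2q}\prod_ig_i$ all lie strictly on the same side of $1$. Number them by decreasing distance from $1$, and put $u_{k+1}:=1$. Choose a compact neighborhood $\mathcal B$ of $\pi_0$ and open intervals $\mathcal J_l$ whose closures lie strictly between $u_l$ and $u_{l+1}$ for all $\pi\in\mathcal B$. The trajectory from $c_lW_0$ crosses $\mathcal J_l,\dots,\mathcal J_k$ and never meets $\mathcal J_1,\dots,\mathcal J_{l-1}$.

We claim that the following set is open and dense:

$$\{h\in\mathcal H:\ \text{for every }\pi\in\mathcal B,\text{ some }c_lW_0\text{ succeeds}\}.\tag{12}$$

This will prove the theorem. Indeed, countably many neighborhoods $\mathcal B$ cover the data under consideration, and there are countably many choices of $p,q,c_1,\dots,c_k$. Let $\mathcal H_0$ be the intersection of the corresponding sets (12). For $h\in\mathcal H_0$, at most $k-1$ rational multiples fail on each side of $u=1$, and at most one multiple has $u=1$.

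The set (12) is open because success is an open condition and $\mathcal B$ is compact. To prove density, fix $h$ and apply **Lemma 9** to $c_lW_0$ and $\mathcal J_l$. A family of bumps that works for one $\pi$ works for nearby data, and it still works when enlarged. By compactness, one finite family works for all $\pi\in\mathcal B$.

Let $\theta^l$ be its coefficient vector and let $T_l(\pi,\theta^l)$ be the exit state. Let $\Delta_l(\pi,\theta^l)$ be the sum of the squared minors of order $\dim\mathbf\Omega_1$ of $\partial T_l/\partial\theta^l$. This function is smooth. For each $\pi\in\mathcal B$ it is analytic in $\theta^l$ on the whole coefficient space, and not identically zero.

Now add all $k$ families to $h$, restricting $\theta=(\theta^1,\dots,\theta^k)$ to a small ball on which the perturbed function is positive. We show that the pairs $(\pi,\theta)$, with $\pi\in\mathcal B$, for which $c_lW_0$ fails are covered by countably many sets $\{\chi=0\}$, where $\chi$ is $C^1$ on an open set and

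$$\chi=\chi(\pi,\theta^l,\dots,\theta^k),\qquad \partial\chi/\partial\theta^l\ne0.\tag{13}$$

*Points where $\Delta_l=0$.* By analyticity, $\Delta_l$ vanishes to finite order in $\theta^l$. A suitable partial derivative of the preceding order vanishes at the point and satisfies (13) nearby. There are countably many such derivatives.

*Points where $\Delta_l\ne0$.* After leaving $\mathcal J_k$, the trajectory obeys the unperturbed system. Regard it as an autonomous system in $(R,u,\pi)$, with $\dot\pi=0$. A failing trajectory converges to an equilibrium $(R_\star,1,\pi)$ whose index set omits some $j\le q$.

There $H_j$ has a positive eigenvalue. So has $\Gamma H_j$, since $\Gamma$ is positive diagonal and $\Gamma H_j$ is similar to $\Gamma^{1/2}H_j\Gamma^{1/2}$. By (4) and (8), the linearization has an unstable eigenvector in the $R$-directions. By (T5), there are a neighborhood $\mathcal N$ and a $C^1$ function $\chi_0$ on it, with $\partial\chi_0/\partial R\ne0$, that vanishes on all forward trajectories staying in $\mathcal N$.

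Countably many such neighborhoods cover these equilibria. A failing trajectory stays in one of them from some integer time $n$ after leaving $\mathcal J_k$. Let $\chi$ be $\chi_0$ evaluated at the state at that time. The $u$-coordinate of this state does not depend on $\theta$. For fixed $\pi,\theta^{l+1},\dots,\theta^k$, its $R$-coordinate is the image of $T_l$ under a diffeomorphism of $\mathbf\Omega_1$. Since $\Delta_l\ne0$, (13) follows.

The pairs for which all $k$ states fail are therefore covered by countably many sets $\{\chi_1=\dots=\chi_k=0\}$. By the triangular structure (13), each is a $C^1$ submanifold of codimension $k$. As $k$ exceeds the dimension of the data manifold, its projection to the $\theta$-ball has measure zero. Hence arbitrarily small values of $\theta$ give elements of (12). □

**Corollary 11** *Let $h\in\mathcal H_0$, let $2\le q<p$, and let $A$ have distinct positive eigenvalues. Let $V$ be any $q$-dimensional subspace. For an open set of bases of $V$ of full Lebesgue measure, the gradient system of (10) converges to a basis of the span of the $q$ leading eigenvectors among those not orthogonal to $V$.*

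*In particular, almost every basis of $V$ succeeds if none of $f_1,\dots,f_q$ is orthogonal to $V$. Otherwise, no basis succeeds for any RUT system.*

**Proof.** By (4), zero rows remain zero. This proves the last statement and allows us to delete the eigenvectors orthogonal to $V$. If only $q$ remain, $V$ does not move. Otherwise we may assume that $q<p$ and that an orthonormal basis $R$ of $V$ has no zero row.

The bases of $V$ are the matrices $RZ$ with $Z$ invertible. For almost every orthogonal $U$, the matrix $RU$ has no zero entry. The singular value decomposition of $Z$ then shows that almost every basis is simple and connected.

Fix such a basis $W_0$, and let $\mathcal F$ be the closed set of real $c>0$ for which $cW_0$ fails. Suppose that $\mathcal F$ has positive measure. By continuity of dilations in $L^1$, the intersection $\bigcap_lc_l^{-1}\mathcal F$ is nonempty for any $2p(q+1)$ distinct rationals $c_l$ close enough to $1$. If $c$ belongs to it, **Theorem 10** is contradicted for $cW_0$.

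Thus $\mathcal F$ is null. Integration in polar coordinates shows that the failing $Z$ form a null set. Openness was observed in Section 6.1. □

## 7 Complements and discussion

### 7.1 The cost of orthonormality

Consider the subspace
$$V=span\{f_1+\dots+f_{p-q+1},\ f_{p-q+2},\dots,f_p\},$$
which contains the $q-1$ weakest eigenvectors. Oja's flow retains them from every basis of $V$. By **Theorem 7**, so does every RUT system started from a pseudo-orthonormal basis. The convergence statement of [3, Theorem 9] must therefore be read as excluding some initial states.

On the other hand, no eigenvector is orthogonal to $V$. By **Corollary 11**, for $h\in\mathcal H_0$ almost every basis of this same subspace leads to a PSA.

### 7.2 Relationship with the natural gradient

The natural-gradient system of [3, Section 7.1] multiplies the right-hand side of (2) by $W^TW$. With $W=RDK^T$, it reads $\dot R=Y(R)$ and $\dot D=(1-a)D$. It thus treats every basis as if it were orthonormal, and it fails from all bases of the subspace above. The larger domain of attraction depends on using the Euclidean gradient.

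### 7.3 Further questions

- **Theorem 7** does not cover matrices whose singular values are neither all distinct nor all equal. For $q=2$ there are none, and the classification is complete.
- The set $\mathcal H_0$ contains functions arbitrarily close to $h\equiv1$. We do not know whether it can be taken to contain this function, and we have not treated other choices of $\varphi$.
- The convergence results are qualitative and give no bound on the learning time.

## 8 Conclusions

For $2\le q<p$ and a covariance with distinct positive eigenvalues, we have determined the smallest manifold invariant under all RUT systems through every matrix with distinct positive singular values. We have also shown that the traceless part of $W^TW$ accounts for all continuous conservation laws common to these systems.

The arbitrary functions in Xu's criterion cannot alter the path of subspaces from a pseudo-orthonormal start. Away from such starts, a generic criterion of the class (10) finds the principal subspace from almost every basis of every subspace from which any RUT system can find it.
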